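# Robust Combinatorial Optimization under Weighted Budgeted-Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurtz showed that a robust combinatorial problem over an axis-parallel ellipsoid with a budget on the total absolute deviation reduces to one deterministic and one ellipsoidal problem. We prove that this reduction breaks down when the deviations are weighted in the budget. For any two fixed distinct weights the robust closure problem is *NP*-hard, although it is polynomially solvable for the ellipsoid alone and for the budget alone. For general feasible sets in dimension $n$, an exact algorithm needs $2^{\Omega(n)}$ calls to an oracle which solves the uncorrelated ellipsoidal problem. This unconditional bound holds for two weights, and also for the relative budget, which measures each deviation in units of its axis-length, when the budget is of order $\sqrt n$. Nevertheless we solve the closure problem with a relative budget in polynomial time, although its objective function is not submodular.

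**Keywords** Robust Optimization · Budgeted Uncertainty · Ellipsoidal Uncertainty · Closure Problem · Oracle Complexity

## 1 Introduction

A combinatorial optimization problem asks for a minimizer of $c^\top x$ over a set $X\subseteq\{0,1\}^n$. If the cost vector is only known to lie in an uncertainty set $U$, the robust approach replaces it by

$$\min_{x\in X}\max_{c\in U}c^\top x. \tag{1}$$

For the budgeted sets of Bertsimas and Sim [3], Problem (1) reduces to $n+1$ deterministic problems. For uncorrelated, i.e. axis-parallel, ellipsoids it takes the form

$$\min_{x\in X}\ c^\top x+\sqrt{d^\top x},\qquad d\ge 0. \tag{2}$$

The objective function of (2) is submodular [2], and the problem can be solved by a one-parameter family of deterministic problems [4].

Kurtz [10] combined the two classes. In the convex uncorrelated variant of his model, an axis-parallel ellipsoid is intersected with the constraint $\sum_i|\mu_i|\le\Gamma$, where $\mu_i$ is the deviation of the $i$-th cost from the center. He proved that one deterministic problem and one problem of type (2) then suffice [10, Theorem 2]. So this budget never destroys tractability.

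In the model of Bertsimas and Sim, however, each deviation is measured in its own unit, and the budget constraint reads $\sum_i w_i|\mu_i|\le\Gamma$. Without the ellipsoid the weights $w_i$ do not affect tractability. An important choice is $w_i=1/l_i$, where $l_i$ is the $i$-th axis-length, and we call it the *relative budget*. It gives a scaled intersection of an $\ell_1$-ball and an $\ell_2$-ball; robust counterparts for such intersections are derived in [11]. We ask whether the theorem of Kurtz extends to weighted budgets, possibly with polynomially many subproblems instead of two.

We study this question in an oracle model and for the *closure problem*. In the latter, $X$ consists of the node sets of a digraph which no arc leaves, and the costs have arbitrary signs. It models project selection and open-pit mining and is solved by one minimum cut computation [15,16]. The following table summarizes the results on exact solution.

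| Weights | Calls to an oracle for (2), general $X$ | Closure problem |
|---|---|---|
| all equal | at most 2 [10] | polynomial ([10] and Proposition 1) |
| relative, $\Gamma$ in the input | $2^{\Theta(n)}$ (Theorem 3) | polynomial (Theorem 4) |
| any two fixed distinct values | $2^{\Theta(n)}$ (Theorem 2) | *NP*-hard (Theorem 1) |

The closest oracle bound we know is due to Buchheim [5]. He shows that exponentially many calls to a *deterministic* oracle are needed for general discrete, polytopal and ellipsoidal sets. Our oracle is stronger, since it already solves the robust problem for every axis-parallel ellipsoid. For cuts, Carstensen [6] constructed parametric instances with superpolynomially many optimal solutions, and Allman, Lo and McCormick [1] obtained exponentially many with two monotone parameters. These results limit enumeration methods but do not imply *NP*-hardness. Concave minimization of low rank is *NP*-hard over general polytopes [12,14]. From these proofs we borrow the idea of cancelling a square with geometrically decreasing coefficients by linearized products. The difficulty for closures is that only products with negative coefficients can be linearized.

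Section 2 introduces the model and our tools. Section 3 proves the lower bounds for two weights, and Section 4 the lower bound for the relative budget. Section 5 contains the polynomial algorithm.

## 2 Weighted Budgeted-Ellipsoidal Uncertainty

For a center $c_0\in\mathbb Q^n$ and positive rational axis-lengths $l_i$, weights $w_i$ and budget $\Gamma$, define

$$E^w_\Gamma:=\Big\{c_0+\mu\ \Big|\ \sum_{i=1}^n(\mu_i/l_i)^2\le1,\ \ \sum_{i=1}^n w_i|\mu_i|\le\Gamma\Big\}.$$

The sets in [3] also have the bounds $w_i|\mu_i|\le 1$. These are redundant for $\Gamma=1$ and for the relative budget, so in these cases our results hold with or without them.

We identify $x\in\{0,1\}^n$ with its support $S$. Problem (1) for $E^w_\Gamma$ is

$$\min_{x\in X}\ F(x):=c_0^\top x+h(x), \tag{3}$$

where

$$h(S)=\max\Big\{\sum_{i\in S}l_i\alpha_i\ \Big|\ \sum_{i\in S}\alpha_i^2\le1,\ \sum_{i\in S}w_il_i\alpha_i\le\Gamma,\ \alpha\ge0\Big\}. \tag{4}$$

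Adding an index $i$ to $S$ increases $h$ by an amount between $0$ and $l_i$. The first lemma is the weighted form of [10, Lemma 2]. We write $t_+=\max\{t,0\}$.

**Lemma 1** *For every $\lambda\ge0$ we have*

$$h(S)\le h_\lambda(S):=\lambda\Gamma+\Big(\sum_{i\in S}l_i^2(1-\lambda w_i)_+^2\Big)^{1/2}.$$

*A feasible $\alpha$ is optimal in (4) if and only if there are $\lambda,\sigma\ge0$ such that*

- *$l_i(1-\lambda w_i)\le\sigma\alpha_i$ for all $i\in S$, with equality if $\alpha_i>0$;*
- *the budget constraint is tight if $\lambda>0$, and the quadratic constraint is tight if $\sigma>0$.*

*In this case $\sigma\alpha_i=l_i(1-\lambda w_i)_+$ and $h(S)=\lambda\Gamma+\sigma=h_\lambda(S)$.*

*Proof* Every feasible $\alpha$ satisfies $\sum l_i\alpha_i\le\lambda\Gamma+\sum l_i(1-\lambda w_i)_+\alpha_i$, so the first claim follows from the Cauchy–Schwarz inequality. The listed conditions are the KKT conditions of the convex problem (4), which has a Slater point. Substituting them gives the last claim. ∎

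We use the fact that a rational submodular function can be minimized in polynomial time over the closures of a digraph, also if some variables are fixed [7, Chapter 10]. It extends to submodular functions whose values have the form $r+\sqrt{r'}$, with rationals $r,r'$ of polynomial size, and can be approximated to any precision in polynomial time.

Indeed, distinct values of this form differ by at least some $\Delta_0>0$ of polynomial size. Approximate each value within $\varepsilon<\Delta_0/(n^2+2)$ and add $2\varepsilon|S|(n-|S|)$. The added term has second differences $-4\varepsilon$, so the resulting rational function is submodular. By the choice of $\varepsilon$, its minimizers also minimize the original function. In particular we obtain the following standard result.

**Proposition 1** *Problem (2) can be solved in polynomial time for the closure problem.*

### 2.1 The Ellipsoidal Oracle

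An *ellipsoidal oracle* for $X$ receives $c\in\mathbb R^n$ and $d\in\mathbb R^n_+$ and returns some optimal solution of (2). With $d=0$ it solves the deterministic problem. An *oracle algorithm* knows $E^w_\Gamma$ but accesses $X$ only through the oracle. It may use randomness and unlimited computation, and it must solve (3) with probability at least $1/2$ for every $X$ and every valid oracle. Note that $2^n$ calls always suffice, since one linear query decides whether a given binary vector lies in $X$.

A *block encoding* of order $N$ is a map

$$\varphi(s,s',t,t')=\big(\varphi_0,\varphi_1(s),\varphi_2(s'),\varphi_3(t),\varphi_4(t')\big)\in\{0,1\}^n$$

on $\{0,\dots,N-1\}^4$, where $\varphi_0$ is constant and $\varphi_1,\dots,\varphi_4$ are injective. We call the points $\varphi(s,s,t,t)$ *diagonal* and denote the set of all other points of the image by $X_0$. The exchange step in the next proof is in the spirit of the hiding sets of [9].

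**Lemma 2** *Let $N\ge2$. If $F$ is smaller at every diagonal point than at every point of $X_0$, then every oracle algorithm needs at least $N/8$ calls in the worst case.*

*Proof* Consider the $N^2$ sets $X_{st}=X_0\cup\{\varphi(s,s,t,t)\}$. In each of them the diagonal point is the unique optimal solution. Say that a query $(c,d)$ *reveals* $(s,t)$ if $\varphi(s,s,t,t)$ is strictly better in (2) than all points of $X_0$. Unless $(s,t)$ is revealed, the oracle for $X_{st}$ returns the lexicographically first minimizer over $X_0$.

We claim that a query reveals at most $2N$ pairs. Suppose it reveals $(s,t)$ and let $x^*=\varphi(s,s,t,t)$. Then there is a $\pi\in\mathbb R$ with

$$(c+\pi d)^\top x^*<(c+\pi d)^\top x\qquad\text{for all }x\in X_0. \tag{5}$$

If $d^\top x^*>0$, take the slope of the square root at $d^\top x^*$ and use concavity. Otherwise take $\pi$ sufficiently large.

Write $(c+\pi d)^\top\varphi(s,s',t,t')=f_0+f_1(s)+f_2(s')+f_3(t)+f_4(t')$, where each term is affine in $\pi$. The sets

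$$I_s=\{\pi\mid f_1(s)+f_2(s)<f_1(p)+f_2(p')\ \text{ for all }p\ne p'\}$$

are open intervals, possibly empty. They are pairwise disjoint: for $s\neq \bar s$, adding the inequality of $I_s$ for $(s,\bar s)$ to that of $I_{\bar s}$ for $(\bar s,s)$ gives $0<0$. Define disjoint open intervals $J_t$ in the same way from $f_3$ and $f_4$.

By (5), every revealed pair satisfies $I_s\cap J_t\neq\emptyset$. Assign the pair to one of its two intervals which has the same left endpoint as the intersection. By disjointness no interval receives two pairs, which proves the claim.

Now fix the random choices of an algorithm with at most $q$ calls, and answer all queries by the first minimizer over $X_0$. For all but $2Nq$ pairs, this is also the run on $X_{st}$, and its output is correct for at most one of these pairs. Averaging gives $(2Nq+1)/N^2\ge1/2$, and hence $q\ge N/8$. ∎

## 3 Budgeted-Ellipsoidal Uncertainty with Two Weights

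In this section $\Gamma$ is fixed and the weights take two fixed distinct values. After dividing the budget constraint by the larger weight and scaling $c_0$ and $l$, we may assume that $\Gamma=1$ and that the weights are $\omega\in(0,1)$ and $1$. Set

$$u_0=\tfrac15,\qquad v_0=1-\tfrac{\omega}{5}.$$

Our instances contain four *base indices*: two with weight $\omega$ and length $u_0$, and two with weight $1$ and length $v_0$. The next lemma shows that, once these are chosen, short axes of different weights reinforce each other in $h$. This cannot happen for a submodular function.

**Lemma 3** *Suppose the squared lengths of the indices in $S$ sum to $2u_0^2(1+a)$ for weight $\omega$ and to $2v_0^2(1+b)$ for weight $1$. For sufficiently small $a,b\ge0$,*

$$h(S)=\gamma_0+\gamma\big(a+b-Q(a,b)\big)+O\big((a+b)^3\big),$$

*where $Q(a,b)=q_1a^2-\beta ab+q_2b^2$ is positive definite, $\gamma>0$, $q_1,q_2<2$ and $\beta>1/18$. All coefficients are rational. They and the implied constants depend only on $\omega$.*

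*Proof* Let $u$ and $v$ be the total deviations in the two weight classes. Applying the Cauchy–Schwarz inequality within each class, we see that $h(S)$ is the maximum of $u+v$ over $u,v\ge0$ with

$$\frac{u^2}{2u_0^2(1+a)}+\frac{v^2}{2v_0^2(1+b)}\le1,\qquad \omega u+v\le1.$$

For $a=b=0$ both constraints are tight at $(u_0,v_0)$, with gradients $(1/u_0,1/v_0)$ and $(\omega,1)$. Since $u_0<v_0$ and $\omega<1$, the gradients are independent and $(1,1)$ lies in the interior of their cone. By the implicit function theorem, the intersection point of the two boundaries depends analytically on $(a,b)$ near $0$, and it remains optimal.

Write this point as $u=u_0(1+\zeta)$ and $v=v_0(1-\rho\zeta)$, where $\rho=\omega u_0/v_0\in(0,\frac14)$. Then $h(S)=u_0+v_0+(1-\omega)u_0\zeta$ and

$$\frac{(1+\zeta)^2}{1+a}+\frac{(1-\rho\zeta)^2}{1+b}=2 .$$

Up to terms of order three, this equation reads

$$2(1-\rho)\zeta=a+b-(a-\zeta)^2-(b+\rho\zeta)^2.$$

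Put $\theta=\frac1{2(1-\rho)}\in(\frac12,\frac23)$, so that $\rho\theta=\theta-\frac12$. We obtain $\zeta=\theta(a+b-Q(a,b))+O((a+b)^3)$ with

$$Q(a,b)=\big((1-\theta)a-\theta b\big)^2+\big((\theta-\tfrac12)a+(\theta+\tfrac12)b\big)^2 .$$

The two linear forms have determinant $1/2$, so $Q$ is positive definite. For $\theta\in(\frac12,\frac23)$ we have $q_1<1$, $q_2<65/36$ and $\beta=\frac12+2\theta-4\theta^2>1/18$. The claim follows with $\gamma_0=u_0+v_0$ and $\gamma=(1-\omega)u_0\theta$. ∎

**Theorem 1** *For any fixed $\Gamma>0$ and any two fixed distinct weights, Problem (3) is NP-hard for the closure problem. This holds even if all out-degrees are at most two and the digraph has no directed path with two arcs.*

*Proof* We reduce from the maximum stable set problem [8]. Let $G$ be a graph on the nodes $1,\dots,k$. The idea is to use the mixed term of $Q$ to enforce $k$ negations $z_j=1-y_j$ at once. Closure constraints alone cannot express any negation.

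*Enforcing the negations.* For $y,z\in\{0,1\}^k$ put $e_j=y_j+z_j-1$ and $r_j=2^{-10j}$, and define

$$\Pi(y,z)=\frac\beta2\sum_{j}r_j^2e_j^2-4\sum_{i<j}r_ir_je_ie_j .$$

If $e=0$, then $\Pi=0$. Otherwise let $j$ be the first index with $e_j\ne0$. Since $\sum_{j\le i<i'}r_ir_{i'}\le 2r_j^2/1023$, we have

$$\Pi\ge\Big(\frac1{36}-\frac8{1023}\Big)r_j^2\ge\frac{r_k^2}{60}.$$

Let $\tau=r_k^2/(60(k+1))$ and

$$\Psi(y,z)=\Pi(y,z)+\sum_{\{i,j\}\in E(G),\ i<j}y_i(1-z_j)-\tau\sum_jy_j .$$

If $z=\mathbf 1-y$ and $y$ is a stable set, then $\Psi=-\tau\sum_j y_j$. In all other cases $\Psi\ge\tau$. Hence $y$ is a maximum stable set whenever $\Psi(y,z)<\min\Psi+\tau$.

*The digraph.* Put $Y=\sum_jr_jy_j$ and $Z=\sum_jr_jz_j$, and write $f=\Psi+Q(Y,Z)$ as a multilinear polynomial of degree two. For $i\neq j$, its quadratic coefficients are as follows.

| Monomial | Coefficient |
|---|---|
| $y_jz_j$ | $\beta r_j^2-\beta r_j^2=0$ |
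| $y_iy_j$ | $(2q_1-4)r_ir_j<0$ |
| $z_iz_j$ | $(2q_2-4)r_ir_j<0$ |
| $y_iz_j$ | at most $-(\beta+4)r_ir_j<0$ |

No coefficient is positive, so the linearization of Rhys [16] applies. The digraph has a node for each $y_j$ and each $z_j$, and four isolated base nodes. It also has a node for each quadratic monomial occurring in $f$, with arcs to its two factors.

Let $\hat f(x)$ be the affine function obtained from $f$ by replacing each quadratic monomial by the variable of its node. Every closure $x$ satisfies $\hat f(x)\ge f(y,z)$, and every $(y,z)$ extends to a closure with equality.

*The uncertainty set.* Let $\varepsilon>0$ be rational and $\delta=\varepsilon^2/2$. We assign

- weight $\omega$ and length $\varepsilon u_02^{-5j}$ to node $y_j$;
- weight $1$ and length $\varepsilon v_02^{-5j}$ to node $z_j$;
- weight $1$ and length $\delta^3/n$ to each monomial node, where $n$ is the number of nodes.

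The base nodes get cost $-2$. Their lengths are less than $1$, so they belong to every optimal closure. The other entries of $c_0$ are the linear coefficients of

$$\gamma\delta^2\hat f(x)-\gamma\delta(Y+Z).$$

Consider a closure which contains the base nodes. Its monomial nodes change $h$ by at most $\delta^3$. Lemma 3 with $a=\delta Y$ and $b=\delta Z$ therefore gives

$$F(x)=\text{const}+\gamma\delta^2\big(\Psi(y,z)+\hat f(x)-f(y,z)\big)+O(\delta^3).$$

Since $Y+Z\le1$, the implied constant depends only on $\omega$. We can thus choose $\varepsilon=2^{-O(k)}$ such that the error is less than $\gamma\delta^2\tau/2$ in absolute value. Then every optimal closure satisfies $\Psi(y,z)<\min\Psi+\tau$ and yields a maximum stable set. All data are rational and computable in polynomial time. ∎

The reduction uses numbers with $\Theta(k)$ digits, so it does not show strong *NP*-hardness. Together with [10, Theorem 2] and Proposition 1, it gives a dichotomy.

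**Corollary 1** *Let $W$ be a fixed nonempty set of positive rationals. For the closure problem with all weights in $W$, Problem (3) is solvable in polynomial time if $|W|=1$ and is NP-hard otherwise.*

For general feasible sets we obtain a lower bound without any complexity assumption.

**Theorem 2** *For any fixed $\Gamma>0$ and any two fixed distinct weights, every oracle algorithm for Problem (3) needs $2^{\Omega(n)}$ calls to the ellipsoidal oracle, even if all numbers have $O(n)$ digits.*

*Proof* Let $N=2^k$. We encode $(s,s',t,t')$ by the binary digits of $s$ and $s'$, two copies of the digits of $t$ and $t'$, and the digits of the four squares $s^2,s'^2,t^2,t'^2$. The four base indices are constantly $1$. This is a block encoding with $n=14k+4$. Other dimensions are obtained by adding zero coordinates.

The digits of $s,s'$ and the first copies of the digits of $t,t'$ get weight $\omega$. All other digits get weight $1$. We first allow real data and give length $0$ to the digits of the squares. Since $\beta>0$, we can choose the other lengths such that in Lemma 3

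$$a=\delta\Big(s+s'+\frac{\beta}{2q_1}(t+t')\Big),\qquad b=\delta(t+t').$$

Then $Q(a,b)=\delta^2\big(q_1(s+s')^2+q_3(t+t')^2\big)$, where $q_3=q_2-\beta^2/(4q_1)>0$. The expression

$$-\gamma(a+b)+2\gamma\delta^2\big(q_1(s^2+s'^2)+q_3(t^2+t'^2)\big)$$

is linear in the encoding, and we take it as $c_0^\top x$. By Lemma 3,

$$F=\gamma_0+\gamma\delta^2\big(q_1(s-s')^2+q_3(t-t')^2\big)+O(\delta^3N^3).$$

Let $\delta$ be a sufficiently small constant multiple of $N^{-3}$. Then every diagonal point is better than every point of $X_0$ by $\Omega(\delta^2)$.

This gap survives if we round the data to $O(k)$ digits and replace the zero lengths by $2^{-O(k)}$, because changing the lengths by factors in $[1-\varepsilon,1+\varepsilon]$ changes $h$ by a factor in the same interval. Lemma 2 now proves the result. ∎

## 4 Relative Budgeted-Ellipsoidal Uncertainty

From now on $w_i=1/l_i$, so the budget constraint in (4) is $\sum_i\alpha_i\le\Gamma$. Suppose it is tight at an optimal $\alpha$ with $\sigma>0$. Let $J$ be the support of $\alpha$, and put

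$$m=|J|,\qquad \bar l=\frac1m\sum_{i\in J}l_i,\qquad V=\sum_{i\in J}(l_i-\bar l)^2 .$$

By Lemma 1 we have $\alpha_i=(l_i-\lambda)/\sigma$ on $J$, and therefore

$$\alpha_i=\frac\Gamma m+\frac{l_i-\bar l}{\sigma},\qquad \frac{\Gamma^2}{m}+\frac V{\sigma^2}=1,\qquad h(S)=\Gamma\bar l+\sqrt{\Big(1-\frac{\Gamma^2}m\Big)V}. \tag{6}$$

So the objective function involves the variance of the chosen axis-lengths. The next proof exploits this.

**Theorem 3** *For the relative budget, every oracle algorithm for Problem (3) needs $2^{\Omega(n)}$ calls to the ellipsoidal oracle, even if $\Gamma=\Theta(\sqrt n)$ is an integer and all numbers have $O(n)$ digits.*

*Proof* Set

$$N=2^k,\quad \Gamma=\lceil\sqrt{24k}\,\rceil,\quad m=\Gamma^2+1,\quad C=mN^2,\quad K=\sqrt{6kC}.$$

Let $z_1,\dots,z_{12k}$ be the binary digits of $s,s',t,t'$ and of their squares. There are coefficients $a_j\ge0$ and $0\le b_j\le\sqrt mN$ with

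$$\sum_jb_jz_j=\sqrt m\,(s+s'),$$

$$4K^2+\sum_ja_jz_j=2s^2+2s'^2+2(t+K)^2+2(t'+K)^2 .$$

Each coordinate of our encoding has an *offset*. Its length is this offset plus a common large number $M$. We use

- for each $j$, two coordinates equal to $z_j$, with offsets $b_j/2\pm\sqrt{C+a_j/2-b_j^2/4}$;
- for each $j$, two coordinates equal to $1-z_j$, with offsets $\pm\sqrt C$;
- $m-24k$ coordinates equal to $1$, with offset $0$.

This is a block encoding with $n=48k+O(\sqrt k)$, and every encoded set $S$ has exactly $m$ elements. The two offsets chosen for digit $j$ have sum $b_jz_j$ and sum of squares $2C+a_jz_j$. Let $\bar l$ and $V$ be taken over all of $S$. Since $24kC=4K^2$, we get

$$V=4K^2+\sum_ja_jz_j-(s+s')^2=(s-s')^2+(t-t')^2+(t+t'+2K)^2 .$$

To evaluate $h(S)$, put $\sigma=\sqrt{mV}$, $\lambda=\bar l-\Gamma\sigma/m$ and $\alpha_i=(l_i-\lambda)/\sigma$. A suitable $M=2^{O(k)}$ makes all lengths and all these values of $\lambda$ positive. The numbers $l_i-\bar l$ sum to zero, so

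$$|l_i-\bar l|\le\sqrt{V(m-1)/m}=\Gamma\sigma/m,$$

and hence $\alpha\ge0$. Furthermore $\sum\alpha_i=\Gamma$ and $\sum\alpha_i^2=(\Gamma^2+1)/m=1$. Lemma 1 gives $h(S)=\Gamma\bar l+\sqrt{V/m}$.

Choose $c_0$ such that $c_0^\top x=-\Gamma\, l^\top x/m-(t+t')/\sqrt m$. Then

$$\sqrt m\,F=\sqrt{(s-s')^2+(t-t')^2+(t+t'+2K)^2}-(t+t').$$

This equals $2K$ at the diagonal points and exceeds $2K$ by at least $2^{-O(k)}$ on $X_0$. For the relative budget, $h(S)$ is $1$-Lipschitz in $l$ with respect to the Euclidean norm. So we can round the data to $O(k)$ digits and apply Lemma 2. ∎

## 5 Exact Methods

We now show that the closure problem with a relative budget is tractable despite Theorem 3. This does not follow directly from submodular minimization.

*Example 1* Let $\Gamma=2$, let $S$ consist of four indices of length $1$, and let $l_i=1$ and $l_j=2$ for two further indices. Then $h(S\cup\{i\})=h(S)=2$. On the other hand, Lemma 1 and (6) give

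$$h(S\cup\{i,j\})=\tfrac73+\sqrt{\tfrac5{18}}>\tfrac{14}5=h(S\cup\{j\}).$$

Hence $h$ is not submodular.

Submodularity is restored once enough long axes are fixed.

**Lemma 4** *Let $H\neq\emptyset$ satisfy $|H|\ge\Gamma^2-1$, and let every index in a set $R$ be strictly shorter than every index in $H$. Then for the relative budget, $T\mapsto h(H\cup T)$ is submodular on the subsets of $R$.*

*Proof* Let the lengths of the indices $i\in R$ vary between $0$ and their given values, and let $g(l)$ be the maximum of $l^\top\alpha$ over all $\alpha\in\mathbb R_+^{H\cup R}$ with $\|\alpha\|_2\le1$ and $\sum\alpha_i\le\Gamma$. The values $h(H\cup T)$ are the values of $g$ at the corners of this box.

If at least $\Gamma^2$ indices of $H$ have the maximum length $L$, then $g\equiv\Gamma L$, since the budget can be spread evenly over them. So assume there are fewer. Then $\sigma>0$ in Lemma 1. Otherwise $\alpha$ would have sum $\Gamma$ and be supported on the longest indices, which contradicts the Cauchy–Schwarz inequality.

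Thus every maximizer has norm $1$, and so the maximizer $\alpha$ is unique. Consequently $g$ is continuously differentiable with gradient $\alpha$. It suffices to show that $\alpha_i$ is nonincreasing in $l_j$ for distinct $i,j\in R$.

Since $\alpha_i=(l_i-\lambda)_+/\sigma$, the entries of $\alpha$ on $H$ are at least as large as those on $R$. Hence

$$\alpha_i,\alpha_j\le(|H|+1)^{-1/2}\le1/\Gamma. \tag{7}$$

The map $l_j\mapsto\alpha$ is continuous and semialgebraic. Up to finitely many points, its domain therefore splits into open intervals on which the support $J$ is constant and the budget is either always or never tight.

If the budget is not tight, then $\alpha_i=l_i/\|l\|_2$ is nonincreasing in $l_j$. If it is tight and $i\notin J$, then $\alpha_i=0$. So let it be tight with $i\in J$. Then $H\subseteq J$, so $V>0$, and (6) implies $m>\Gamma^2$ and

$$\alpha_i=\frac\Gamma m+\sqrt{1-\frac{\Gamma^2}m}\ \frac{l_i-\bar l}{\sqrt V}.$$

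This does not depend on $l_j$ if $j\notin J$. For $j\in J$ we use $\partial\bar l/\partial l_j=1/m$ and $\partial V/\partial l_j=2(l_j-\bar l)$ to obtain

$$\frac{\partial\alpha_i}{\partial l_j}=-\frac{1-\Gamma(\alpha_i+\alpha_j)+m\alpha_i\alpha_j}{\sigma(m-\Gamma^2)}.$$

The numerator is at least $(1-\Gamma\alpha_i)(1-\Gamma\alpha_j)$, which is nonnegative by (7). ∎

Enumerating the set $H$ would take about $n^{\Gamma^2}$ steps. Instead we guess the two multipliers approximately and read off $H$ from a deterministic problem. Geometric grids of linear objectives are a familiar tool in approximation schemes [13]. For closures they turn out to identify the long axes of an optimal solution exactly.

Let $\Delta$ be the smallest positive difference of two lengths. Put $\vartheta=1/(8n^2)$ and $\eta=2^{-20}n^{-9}$. Let $X_L$ be the set of closures containing no index longer than $L$.

**Algorithm 1** (closure problem with relative budget)

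1. For each $\lambda\in\{0,l_1,\dots,l_n\}$, store a closure minimizing $c_0^\top x+h_\lambda(x)$.
2. If the lengths are not all equal, consider all triples $(L,\hat\sigma,\hat\lambda)$ with
$$L\in\{l_1,\dots,l_n\},\qquad \hat\sigma=\Delta(1+\eta)^j\le2nL,\qquad \hat\lambda=L-j'\eta\hat\sigma,$$
where $j\ge0$ and $0\le j'\le1/\eta$ are integers. For each triple:
   - Put $\hat\alpha_i=(l_i-\hat\lambda)_+/\hat\sigma$ and $\hat p_i=(c_0)_i+\hat\sigma\hat\alpha_i^2/2$.
   - Compute a closure $\hat S\in X_L$ of minimum $\hat p$-cost.
   - Put $R=\{i\mid l_i\le L,\ \hat\alpha_i<\vartheta\}$ and $H=\hat S\setminus R$.
   - If $H\ne\emptyset$ and $|H|\ge\Gamma^2-1$, store a minimizer of $F$ among the closures $H\cup T$ with $T\subseteq R$.
3. Return the best stored closure.

**Theorem 4** *For the closure problem with the relative budget, Algorithm 1 solves Problem (3) exactly in polynomial time, even if $\Gamma$ is part of the input.*

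*Proof* *Running time.* The number of triples and their encoding lengths are polynomial. By Lemma 1 and (6), every value of $F$ has the form $r+\sqrt{r'}$ with rationals of polynomial size. It can be approximated to any precision by minimizing the convex function $\lambda\mapsto h_\lambda(S)$. Step 1 is polynomial by Proposition 1. The minimization of $F$ in Step 2 is polynomial by Lemma 4 and the discussion preceding Proposition 1.

*Cases solved in Step 1.* Let $S^*$ be optimal. If $h(S^*)=h_\lambda(S^*)$ for a value $\lambda$ used in Step 1, then this step stores an optimal closure, because $h\le h_\lambda$. This covers $S^*=\emptyset$.

Otherwise let $L$ be the maximum length in $S^*$, and let $\alpha,\lambda,\sigma$ be as in Lemma 1. Step 1 succeeds if $\lambda=0$. It also succeeds if the budget is tight and $\alpha$ is supported on indices of length $L$, since then $h(S^*)=\Gamma L=h_L(S^*)$. The latter case includes $\sigma=0$.

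We may therefore assume that $\lambda,\sigma>0$, that both constraints are tight, and that $\lambda<l_i<L$ for some $i$. In particular,

$$\Delta\le L-\lambda\le\sigma\le nL .$$

*Choice of the triple.* By these bounds, Step 2 considers a triple with this $L$ and with

$$\sigma\le\hat\sigma\le(1+\eta)\sigma,\qquad\lambda\le\hat\lambda\le\lambda+\eta\hat\sigma.$$

For all $i$ with $l_i\le L$, define $\alpha_i=(l_i-\lambda)_+/\sigma\in[0,1]$ and $p_i=(c_0)_i+\sigma\alpha_i^2/2$. Then

$$\alpha_i-2\eta\le\hat\alpha_i\le\alpha_i,\qquad \sigma(\alpha_i^2-4\eta)\le\hat\sigma\hat\alpha_i^2\le\sigma\alpha_i^2 .$$

Hence $0\le p_i-\hat p_i\le2\eta\sigma$. Writing $p(S)=\sum_{i\in S}p_i$, we conclude from the optimality of $\hat S$ that

$$p(\hat S)-p(S^*)\le2n\eta\sigma. \tag{8}$$

*The long axes are found.* For $S\in X_L$ let $\nu(S)=(\sum_{i\in S}\alpha_i^2)^{1/2}$, so that $\nu(S^*)=1$. Lemma 1 and the optimality of $S^*$ give

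$$c_0(S^*)+\lambda\Gamma+\sigma\le F(S)\le c_0(S)+\lambda\Gamma+\sigma\nu(S).$$

It follows that

$$p(S)-p(S^*)\ge\frac\sigma2\big(\nu(S)-1\big)^2. \tag{9}$$

Both $\hat S\cup S^*$ and $\hat S\cap S^*$ lie in $X_L$, and their $p$-costs sum to $p(\hat S)+p(S^*)$. By (8) and (9), both sets satisfy $|\nu-1|\le2\sqrt{n\eta}$. Therefore

$$\sum_{i\in\hat S\triangle S^*}\alpha_i^2=\nu(\hat S\cup S^*)^2-\nu(\hat S\cap S^*)^2\le8\sqrt{n\eta}<\vartheta^2 .$$

Thus $\hat S\triangle S^*\subseteq R$, which means that $H=S^*\setminus R$.

Finally, $\alpha_i<2\vartheta$ for all $i\in R$. Since $\nu(S^*)=1$, the set $H$ is nonempty. Since the budget is tight,

$$\Gamma\le\sum_{i\in H}\alpha_i+2n\vartheta\le\sqrt{|H|}+\frac1{4n},$$

and hence $\Gamma^2\le|H|+1$. So the algorithm minimizes $F$ over a family of closures which contains $S^*$. ∎

## 6 Conclusion

The reduction of Kurtz depends on all deviations having the same weight in the budget. With two weights, or with the relative budget, the worst-case number of uncorrelated ellipsoidal subproblems rises from two to $2^{\Theta(n)}$. With two weights, the closure problem shows that the intersection of a budgeted set and an axis-parallel ellipsoid can lead to an *NP*-hard problem although each set alone is tractable. With the relative budget the same problem remains polynomial, because its feasible sets are closed under union and intersection.

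All these results concern exact solutions, and two questions remain open. We do not know an explicit combinatorial problem for which (2) is polynomial while the relative budget makes (3) *NP*-hard. We also do not know whether Theorem 2 holds for an oracle which accepts correlated ellipsoids.
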